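# Equal Chances of Waiting in Appointment Systems: Counterexamples and a Square-Root Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong, Lee, Teo and Zheng state that an optimal schedule in their mean–covariance model equalizes the worst case probability of waiting across slots of positive length, and they conjecture the same for every continuous service distribution. We disprove both claims and find the best possible replacement. With $n$ slots and unit costs, if a schedule is optimal against a distribution without ties, the waiting probabilities of patients $i<j$ who follow positive slots satisfy $p_i/(n+2-j)\le p_j\le (j-i+1)p_i$. Each bound is attained by an instance of the mean–covariance model, under every one of its worst case distributions.

We then determine what it costs to enforce equal chances when the durations have a known joint density. With a fixed session length and no charge for idleness, the loss factor is unbounded already for four patients. With a free session length and unit charges for waiting and idleness, the worst loss factor is $\sqrt{n/2}+O(n^{1/4})$. It is $\Theta(\sqrt n)$ for independent durations, $\Theta(\log n)$ for independent log-concave durations, and bounded for i.i.d. durations.

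## 1 Introduction

A clinic that offers a list of appointment times would like none of them to be a bad draw. If the ten o'clock patient is usually seen at once and the next patient usually waits, then patients have a reason to compete for slots. There is a simple remedy: book each patient at a fixed quantile of the previous patient's completion time. Everyone after the first then has the same chance of waiting.

Kong et al. (2013) suggest that this kind of fairness is free. They minimize the worst case expected waiting time plus overtime over all distributions with given means and covariances. Their Theorem 4, which is highlighted in their abstract, says that if the first $k$ optimal slots are positive, then patients $2,\dots,k$ wait with equal probability under the worst case distribution. They expect the same for any continuous distribution. (Statement numbers refer to the working-paper version, which is the version examined here.)

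This raises two questions. How unequal can the chances of waiting be under an optimal schedule? And how much must a clinic pay to make them equal?

### 1.1 Contributions

We first construct a family of instances on which the copositive program of Kong et al. can be solved in closed form, together with all its worst case distributions. The family refutes their theorem with three patients. It also attains both ends of a general inequality between waiting probabilities, which therefore cannot be improved (Theorems 1 and 2). Disparities of order $n$ persist for uncorrelated durations in the robust model, and for a known i.i.d. continuous distribution.

Next we show that the conjecture cannot be rescued in an approximate form. For the objective of Kong et al., every equal-chance schedule can be arbitrarily far from optimal. When the session length is free and idle time is charged at the same rate as waiting, the worst ratio of the best equal-chance cost to the optimal cost is as follows.

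| Durations (with densities) | Worst ratio |
|---|---|
| Arbitrary dependence | $\sqrt{n/2}+O(n^{1/4})$ |
| Independent | $\Theta(\sqrt n)$ |
| Independent and log-concave | $\Theta(\log n)$ |
| Independent and identically distributed | at most $85$ |

The lower bounds allow the common probability to be tuned to the instance. If the probabilities may differ by a factor $\kappa$, the worst ratio in the first two rows becomes $\Theta(1+\sqrt{n/\kappa})$ (Theorem 3).

## 2 Literature Review

Moment-based planning, and the use of quadratic majorants to certify a worst case, go back to Scarf (1958). After Kong et al. (2013), tractable appointment models were found for marginal moments (Mak et al. (2015)) and for partial correlation information (Padmanabhan et al. (2021)). We use the flow description of waiting times from this line of work.

Booking one patient at a time by a newsvendor quantile originates with Weiss (1990) and was developed by Kemper et al. (2014). This sequential rule is known to optimize a different objective from the joint problem, and Mahes et al. (2021) compare the two numerically in a dynamic setting. We know of no earlier worst case bound on its loss. Related service and fairness criteria appear in Qi (2017) and Benjaafar et al. (2023).

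Our ratio is a price of fairness in the sense of Bertsimas et al. (2011). Worst case ratios for appointment *sequencing* were studied by de Kemp et al. (2021), whose cost function we adopt. Zhou et al. (2021) show that constant slots are asymptotically optimal for i.i.d. durations. Constant slots also serve as a benchmark in Appendix I, where we need estimates that are uniform in the distribution and in $n$.

## 3 The Model

We assume the following. (1) One doctor sees punctual patients in a fixed order. (2) The durations $U_1,\dots,U_n$ are nonnegative, have finite means, and may be dependent. (3) All cost rates equal one.

A schedule is a vector $s\ge0$ of slot lengths. The waiting and idle times are given by $W_1=0$ and
$$W_{i+1}=(W_i+U_i-s_i)^+,\qquad J_i=(s_i-W_i-U_i)^+ .$$
We regard the overtime $W_{n+1}$ as the wait of a patient $n+1$. Write $p_i=\Pr(W_i>0)$ and $I=\sum_iJ_i$. A *tie* is an event $W_i+U_i=s_i$. The recursion gives
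$$\sum_{l=j}^{i}(s_l-U_l)=W_j-W_{i+1}+\sum_{l=j}^iJ_l,\tag{1}$$
$$W_i+U_i=\max_{j\le i}\Big(\sum_{l=j}^iU_l-\sum_{l=j}^{i-1}s_l\Big).\tag{2}$$
By (2), $W_i+U_i$ has no atoms when $U$ has a joint density.

**Fixed session.** Let $f(s,U)=\sum_{i=2}^{n+1}W_i$ and $\Omega_T=\{s\ge0:\sum_is_i\le T\}$. For a known distribution we minimize $\mathbb Ef(s,U)$ over $\Omega_T$. The robust model of Kong et al. minimizes
$$Z(s)=\sup\mathbb Ef(s,U),$$
where the supremum is over nonnegative $U$ with given mean and covariance.

**Open session.** Here we minimize, over all $s\ge0$,
$$C(s)=\mathbb Ef(s,U)+\mathbb EI=\sum_{i=1}^n\mathbb E|W_i+U_i-s_i| .$$
The minimum is denoted by $C^*$.

**Flows.** Let $\mathcal V$ be the set of $v\in\mathbb Z^n$ with $v_i\in\{0,v_{i+1}+1\}$ for $1\le i\le n$. We set $v_0=v_{n+1}=0$. Every $v\in\mathcal V$ satisfies
$$0\le v_i\le n+1-i,\qquad v_i\le v_j+j-i\quad(i<j).$$
Define $y\in\mathcal V$ by $y_i=(1+y_{i+1})1_{\{W_{i+1}>0\}}$. It counts the consecutive patients after $i$ who wait, so $p_{i+1}=\Pr(y_i>0)$. As in Proposition 1 of Kong et al.,
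$$f(s,U)=(U-s)^Ty=\max_{v\in\mathcal V}(U-s)^Tv.\tag{3}$$
Indeed, each $v$ selects for every $i$ a possibly empty sum $\sum_{l=j}^i(U_l-s_l)\le W_{i+1}$, and $y$ selects a largest one.

## 4 Waiting Probabilities under Optimal Schedules

### 4.1 What Optimality Implies

**Theorem 1.** *Suppose that $s$ minimizes $\mathbb Ef$ over $\Omega_T$ and that ties have probability zero. If $2\le i<j\le n+1$ and $s_{i-1},s_{j-1}>0$, then*
$$\frac{p_i}{n+2-j}\le p_j\le(j-i+1)\,p_i.\tag{4}$$

**Proof.** Without ties, $\mathbb Ef$ is differentiable at $s$ with gradient $-\mathbb Ey$. Time can be moved in either direction between the two positive slots, so $\mathbb Ey_{i-1}=\mathbb Ey_{j-1}=:\theta$. Hence $p_i\le\theta\le(n+2-j)p_j$.

Since $y_{i-1}\le y_{j-1}+j-i$, we also have
$$(y_{j-1}-1)^+\ge y_{i-1}-(j-i+1)1_{\{y_{i-1}>0\}}.$$
Taking expectations gives $\theta-p_j\ge\theta-(j-i+1)p_i$. ∎

In the robust model, the theorem applies to any worst case distribution that has no ties and forms a saddle point with $s$.

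**Remark 1.** The equality of expected flows is Proposition 6 of Kong et al. The gap is in their Proposition 5, which factorizes $\mathbb E[(1+y_i)1_{\{W_i>0\}}]$ as $(1+\mathbb Ey_i)p_i$. The two factors are generally dependent, because a late start delays later patients.

### 4.2 Explicit Worst Case Distributions

Let $Q$ be the positive definite $n\times n$ matrix with $2$ on the diagonal, $-1$ next to it, and $0$ elsewhere. Let $\mathbf 1$ be the all-ones vector. The next result turns any nondegenerate law of flows with equal means into a worst case.

**Proposition 1.** *Let $\nu$ be a law on $\mathcal V$ with mean $\theta\mathbf1$ and positive definite covariance. Put $s^*=(n+2)\mathbf1$ and $T=n(n+2)$. Prescribe the mean and covariance of*
$$U=s^*-\mathbf1+Qv,\qquad v\sim\nu.\tag{5}$$
*Then $s^*$ is the unique minimizer of $Z$ over $\Omega_T$. Its worst case distributions are exactly those obtained from (5) by replacing $\nu$ with a law on $\mathcal V$ that has the same mean and covariance. Under each of them there are no ties and $y=v$.*

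**Proof.** *Step 1: the scenarios.* In (5),
$$U_i-s_i^*=2v_i-v_{i-1}-v_{i+1}-1\ge-n-1,$$
so $U_i\ge1$. If $W_i=v_{i-1}$, then $W_i+U_i-s_i^*=2v_i-v_{i+1}-1$. This equals $v_i$ when $v_i>0$, and it is negative when $v_i=0$. By induction $W_{i+1}=v_i$ for all $i$. Thus there are no ties and $y=v$.

*Step 2: the worst cases.* Every $v\in\mathcal V$ satisfies
$$\tfrac12v^TQv=\sum_iv_i(v_i-v_{i+1})=\mathbf1^Tv.$$
For arbitrary $U$, put $x=U-s^*+\mathbf1$. By (3),
$$f(s^*,U)=\max_{v\in\mathcal V}\big(x^Tv-\tfrac12v^TQv\big)\le\tfrac12x^TQ^{-1}x,$$
with equality exactly when $x\in Q\mathcal V$. The prescribed moments determine the expectation of the right side, and (5) attains it. This proves the description of the worst cases.

*Step 3: optimality.* For $s\in\Omega_T$, the law (5) gives
$$Z(s)\ge\mathbb E(U-s)^Tv=Z(s^*)+\theta\Big(T-\sum_is_i\Big)\ge Z(s^*).\tag{6}$$

*Step 4: uniqueness.* The support of $\nu$ affinely spans $\mathbb R^n$. For small $t\in\mathbb R^n$ we can therefore reweight it, affinely in $t$, to obtain a law $\nu_t$ with mean $\theta\mathbf1+t$. Let $K_t$ be its covariance. The vector
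$$U^t=\mathbb EU+QK_0^{1/2}K_t^{-1/2}(v-\theta\mathbf1-t),\qquad v\sim\nu_t,$$
has the prescribed moments and is nonnegative for small $t$. So the smooth function $\phi_s(t)=\mathbb E(U^t-s)^Tv$ is at most $Z(s)$.

If $s$ is optimal, then (6) gives $\phi_s(0)=Z(s)$, so $\nabla\phi_s(0)=0$. The same holds for $s^*$. Since $\phi_s(t)-\phi_{s^*}(t)=(s^*-s)^T(\theta\mathbf1+t)$, we obtain $s=s^*$. ∎

**Theorem 2.** *Fix $2\le i<j\le n+1$ and either inequality in (4). There is an instance of the robust model with positive definite covariance whose optimal schedule is unique and has only positive slots. Under every one of its worst case distributions, $p_i>0$ and the chosen inequality is an equality.*

**Proof.** Let $\theta=1/(2n)$. Let $w\in\mathcal V$ have entries $L,L-1,\dots,1$ starting at position $a$, and zeros elsewhere. Define $\nu_{a,L}$ by placing

- mass $\theta/L$ on $w$,
- mass $\theta(1-w_l/L)$ on each unit vector $e_l$,
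- the remaining mass, which is at least $1/2$, on $0$.

The mean is $\theta\mathbf1$. The support contains $0$, $w$ and all $e_l$ with $l\ne a$, so the covariance is positive definite. By Proposition 1, under every worst case distribution $y$ has the same first and second moments as $\nu_{a,L}$.

For the upper bound take $a=i-1$ and $L=j-i+1$. Then $\mathbb Ey_{j-1}(y_{j-1}-1)=0$, so $y_{j-1}\in\{0,1\}$ and $p_j=\theta$. It follows that $y_{i-1}\le L$. Now $\mathbb Ey_{i-1}(L-y_{i-1})=0$ forces $y_{i-1}\in\{0,L\}$, so $p_i=\theta/L$.

For the lower bound take $a=j-1$ and $L=n+2-j$. The same argument gives $y_{i-1}\in\{0,1\}$ and $y_{j-1}\in\{0,L\}$. Hence $p_i=\theta$ and $p_j=\theta/L$. ∎

**Example 1.** Let $n=3$ and $T=15$, and prescribe the mean and covariance of the following distribution.

| Durations | $(4,4,4)$ | $(7,4,3)$ | $(3,6,3)$ | $(4,3,6)$ |
|---|---|---|---|---|
| Probability | $2/3$ | $1/12$ | $1/12$ | $1/6$ |

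This is the instance built from $\nu_{1,2}$. Its unique robust schedule is $(5,5,5)$, and every worst case distribution has $p_2=1/12$ and $p_3=1/6$. The formula of Kong et al. gives $1/7$ for both.

### 4.3 Extensions

These instances have correlated durations. Removing the correlation does not restore equality.

**Proposition 2.** *Let $n\ge3$ and $r<n/2$. There is a robust instance with equal means and uncorrelated durations, and an optimal schedule with positive slots, at which every worst case distribution has $p_n>rp_2$.*

**Proof.** Let $D=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon)$ and $\theta=1/(2n)$. For a law $\nu$ on $\mathcal V$ with mean $m_\nu$ and covariance $K_\nu$, put
$$\Phi(\nu)=\operatorname{tr}(DK_\nu D)^{1/2}.$$
Mixing two laws with weights $t$ and $1-t$ averages their covariances and adds $t(1-t)(m_\nu-m_{\nu'})(m_\nu-m_{\nu'})^T$. So $\Phi$ is concave, and strictly so between laws with different means.

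Let $\nu$ maximize $\Phi$ subject to $m_\nu=\theta\mathbf1$. This mean is interior to $\operatorname{conv}\mathcal V$. Hence, for some $\delta\in\mathbb R^n$, the law $\nu$ maximizes $\Psi(\nu')=\Phi(\nu')-\delta^Tm_{\nu'}$ over all laws on $\mathcal V$. By strict concavity, every maximizer has mean $\theta\mathbf1$. Moreover $K_\nu$ is nonsingular: otherwise, mixing in a small weight $t$ of the uniform law would gain order $\sqrt t$ and lose only $O(t)$.

Prescribe mean $\mu\mathbf1$ and covariance $D^2$. If $v\sim\nu'$ is coupled in any way with such a $U$, then Cauchy–Schwarz in an eigenbasis of $DK_{\nu'}D$ gives
$$\mathbb E\,v^T(U-\mu\mathbf1)\le\Phi(\nu')$$
(cf. Olkin & Pukelsheim (1982)). For $\nu'=\nu$, equality holds at
$$U=\mu\mathbf1+D(DK_\nu D)^{-1/2}D(v-\theta\mathbf1).$$

Choose $\mu$ so large that this $U$ and $s=\mu\mathbf1+\delta$ are positive, and let $T=\sum_is_i$. By (3), $Z(s)=\Psi(\nu)$, and the argument of (6) shows that $s$ is optimal. Under any worst case distribution the law of $y$ maximizes $\Psi$, so it maximizes $\Phi$ among laws with mean $\theta\mathbf1$.

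As $\varepsilon\to0$, $\Phi^2$ converges uniformly on these laws to
$$\operatorname{Var}v_1=n\theta-\theta^2-\mathbb Ev_1(n-v_1).$$
The last term vanishes for $\nu_{1,n}$. Therefore $\mathbb Ey_1(n-y_1)\to0$, and $p_2\to\theta/n$ uniformly over the worst cases. On the other hand $p_n\ge\theta/2$, since $y_{n-1}\le2$. ∎

The conjecture for continuous distributions fails even for identical patients, where the waiting probabilities can trace a parabola.

**Proposition 3.** *Fix $n\ge4$ and $\tau>\lfloor(n+1)^2/4\rfloor$. Let $U_i=\xi_i+nB_i$, where the $\xi_i$ are uniform on $[0,1]$, the $B_i$ are Bernoulli$(q)$, and all are independent. For small $q>0$ there is a $T$ for which the unique minimizer of $\mathbb Ef$ over $\Omega_T$ has positive slots and*
$$p_{i+1}=q\big(\tau-i(n-i)\big)+O(q^2),\qquad i=1,\dots,n.$$
*In particular, $p_2/p_{\lfloor n/2\rfloor+1}>\lfloor n/2\rfloor-1$ for suitable $\tau$ and $q$.*

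**Proof.** Consider $s=\mathbf1-\lambda$ with $\lambda\in[0,\tau q]^n$. Outside an event of probability $O(q^2)$, at most one patient $l$ has $U_l>s_l$. If $B_l=1$, all later patients wait. If $B_l=0$, the overrun is at most $\tau q$, and only patient $l+1$ waits, again outside an event of probability $O(q^2)$. Uniformly in $\lambda$,
$$\mathbb Ey_i=\lambda_i+qi(n+1-i)+O(q^2),\qquad p_{i+1}=\lambda_i+qi+O(q^2).$$

For small $q$, the continuous map $\lambda\mapsto\lambda+\tau q\mathbf1-\mathbb Ey$ therefore sends the box into its interior. Brouwer's theorem gives a fixed point, at which $\mathbb Ey=\tau q\mathbf1$. By convexity this schedule is optimal for $T=\sum_is_i$, and the formula for $p_{i+1}$ follows.

Suppose another optimum first differs from it in slot $i$. Each convex summand of $\mathbb Ef$ must be affine on the segment between the two. But $\mathbb EW_{i+1}$ is strictly convex in $s_i\in(0,1)$, where $W_i+U_i$ has positive density. This proves uniqueness.

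Finally, as $q\to0$ and then $\tau$ decreases to its lower limit, the stated ratio tends to $\lfloor n/2\rfloor+1-(n-1)/\lceil n/2\rceil$. This exceeds $\lfloor n/2\rfloor-1$. ∎

## 5 The Price of Equal Chances

From now on the distribution is known. For $\kappa\ge1$, call a schedule *$\kappa$-fair* if
$$\max_{2\le i\le n+1}p_i\le\kappa\min_{2\le i\le n+1}p_i.$$

Our examples are easiest to describe with atoms. Call $s$ *weakly $\kappa$-fair* if there are numbers $\pi_1,\dots,\pi_n$ with $\max_i\pi_i\le\kappa\min_i\pi_i$ and
$$\Pr(W_i+U_i>s_i)\le\pi_i\le\Pr(W_i+U_i\ge s_i).\tag{7}$$

**Proposition 4.** *Add independent uniform $[0,\varepsilon]$ noise to each duration. As $\varepsilon\to0$, the costs $\mathbb Ef$ and $C$ converge uniformly in $s$. Any sequence of $\kappa$-fair schedules for the perturbed instances, with bounded cost $C$, has a subsequence converging to a weakly $\kappa$-fair schedule for the original instance.*

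**Proof.** By (2), the noise changes each $W_i+U_i$ by at most $n\varepsilon$. By (1), $C(s)\ge\sum_i(s_i-\mathbb EU_i)$, so the schedules are bounded. Pass to a subsequence along which the schedules and their waiting probabilities converge. Then $W_i+U_i-s_i$ converges pointwise, and Fatou's lemma gives (7). ∎

Thus a lower bound on the cost of weakly fair schedules carries over to fair schedules on instances with a density.

### 5.1 Fixed Session

**Proposition 5.** *Let $n=4$. For every $M$ there are independent durations with densities and a session length $T$ with the following property. Every $s\in\Omega_T$ that has a zero slot or satisfies $p_2=p_3=p_4$ has $\mathbb Ef$ at least $M$ times the optimum.*

**Proof.** Let $\alpha$ be small and $H=2/\alpha$. Let $A,A',B$ be independent events of probabilities $\alpha,\alpha^2,2\alpha$. Take
$$U=(1+H1_A,\ 1+H1_{A'},\ 1+1_B,\ 1),\qquad T=4+H.$$
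The schedule $(1+H,1,1,1)$ costs $3\alpha^2H+4\alpha=10\alpha$. Any schedule with a zero slot costs at least $1$, with or without added noise.

Suppose $s\in\Omega_T$ costs less than $1$ and satisfies (7) with $\pi_1=\pi_2=\pi_3=p$. From $\mathbb EW_2<1$ we get $s_1>1+H/2$, so $p\le\alpha$. Since $\Pr(A\cup A')>p$, we need $s_1+s_2\ge2+H$. Since $\Pr(B)>p$, we need $s_3\ge2$. This leaves $s_4=0$, a contradiction.

Now choose $10\alpha<1/M$ and apply the limit argument of Proposition 4 on the compact set $\Omega_T$. ∎

### 5.2 Open Session: Upper Bound

Define
$$R(n,\kappa)=\sup\frac{\inf\{C(s):s\text{ is }\kappa\text{-fair}\}}{C^*},$$
where the supremum is over distributions with a joint density.

To compare a schedule $s$ with a schedule $s^*$, put $g_1=0$ and
$$g_{i+1}=(g_i+s_i^*-s_i)^+,\qquad d_i=(s_i-s_i^*-g_i)^+ .$$
Here $g_i$ is time removed from $s^*$ and not yet restored, and $d_i$ is time newly inserted. Starred quantities refer to $s^*$.

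**Proposition 6.** *Suppose $p_i\le p$ whenever $g_i>0$. Then:*

*(i) $\mathbb EW_i\le\mathbb EW_i^*+pg_i$ and $I\le I^*+\sum_id_i$.*

*(ii) If $d_i>0$, then $\Pr(W_{i+1}^*>d_i)\ge p_{i+1}$.*

*(iii) For each $i$ there is a $j$ with $\Pr(W_j^*+I^*\ge g_i)\ge1-p$.*

**Proof.** We have $s_i=s_i^*+g_i-g_{i+1}+d_i$. If $W_i\le W_i^*+g_i$, then
$$W_i+U_i-s_i\le W_{i+1}^*+g_{i+1}-d_i .$$
So $W_i\le W_i^*+g_i$ for all $i$, by induction. Together with (1), this gives (i). The display also gives (ii), because $d_i>0$ forces $g_{i+1}=0$.

For (iii) we may assume $g_i>0$. Let $j<i$ be the last index with $g_j=0$, so that $g_i=\sum_{l=j}^{i-1}(s_l^*-s_l)$. On the event $\{W_i=0\}$ we have $\sum_{l=j}^{i-1}(s_l-U_l)\ge0$, and therefore
$$g_i\le\sum_{l=j}^{i-1}(s_l^*-U_l)\le W_j^*+I^*.$$
This event has probability at least $1-p$. ∎

**Proposition 7.** $R(n,\kappa)\le\sqrt{n/(2\kappa)}+3$.

**Proof.** Let $s^*$ minimize $C$. Put $\lambda=\sqrt{n/(2\kappa)}$ and $u=1/(\lambda+2)$. Let
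$$h_i(t)=\sup\{x\ge0:\Pr(W_i^*\ge x)\ge t\}$$
be the decreasing rearrangement of $W_i^*$. Split the optimal cost as $C^*=C_1+C_2$, where $C_1=\sum_i\int_0^uh_i(t)\,dt$.

Fix $p\in(0,u/\kappa)$ and build $s$ one slot at a time. Try $s_i=s_i^*+g_i$, and then act as follows:

- If $p_{i+1}\in[p,\kappa p]$, keep the slot.
- If $p_{i+1}>\kappa p$, lengthen it until $p_{i+1}=\kappa p$.
- If $p_{i+1}<p$, shorten it until $p_{i+1}=p$.

The adjustments are possible because $W_i+U_i$ has no atoms. The resulting schedule is $\kappa$-fair, and Proposition 6 applies.

Part (ii) gives $d_i\le h_{i+1}(\kappa p)$. To use part (iii), choose an event $F$ of probability $u$ on which $W_j^*$ takes its largest values, so that $\mathbb E[W_j^*;F]=\int_0^uh_j$. Then
$$(1-2u)g_i\le\mathbb E[W_j^*+I^*;F^c]\le C_2 .$$
Part (i) now yields
$$C(s)\le C^*+\frac{np\,C_2}{1-2u}+\sum_ih_i(\kappa p).$$
The average of the right side over $p\in(0,u/\kappa)$ is $C^*+\lambda C_2+(\lambda+2)C_1$. So some $p$ gives $C(s)\le(\lambda+3)C^*$. ∎

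### 5.3 Open Session: Lower Bounds

A fair schedule cannot insert a break to absorb a rare delay, since the next patient would then wait too seldom. The delay can therefore persist for the whole session. Choosing a very small common probability avoids this, but it forces long slots elsewhere.

**Proposition 8.** *$R(n,\kappa)\ge\frac12\sqrt{n/\kappa}-1$, even when the supremum is restricted to independent durations.*

**Proof.** We may assume $n>4\kappa$. Let $A$ and $B$ be independent events of probabilities $\alpha=1/\sqrt{n\kappa}$ and $\beta\in(\kappa\alpha,1)$. Take
$$U=(1_A,0,\dots,0,\beta^{-1}1_B).$$
The schedule $(1,0,\dots,0)$ costs at most $2$. Let $s$ be weakly $\kappa$-fair.

If every $\pi_i>\alpha$, then (7) forces $s_1=\dots=s_{n-1}=0$. The waiting cost is at least $(n-1)\alpha\ge\sqrt{n/\kappa}-1$.

Otherwise $\pi_n\le\kappa\alpha<\beta$, which forces $s_n\ge1/\beta$. Then $\mathbb EJ_n\ge(1-\alpha)(1-\beta)/\beta\ge1/\beta-2$.

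Apply Proposition 4 and let $\beta$ decrease to $\kappa\alpha=\sqrt{\kappa/n}$. ∎

In this example the persistent delay has a fixed probability $\alpha$. To reach the sharp constant, we build one instance in which its probability follows whatever value the planner chooses, up to $\sqrt{2/n}$.

**Proposition 9.** $R(n,1)\ge\sqrt{n/2}-O(n^{1/4})$.

**Proof.** *Step 1: the instance.* For large $n$, let
$$\bar p=\sqrt{2/n},\qquad L=\lfloor n^{1/4}\rfloor,\qquad\eta=\bar p/L,\qquad\gamma=(1-1/L)\eta .$$
Take disjoint events $G_1,\dots,G_L,H_1,\dots,H_L$ with
$$\Pr(G_i)=\gamma,\qquad\Pr(H_i)=(L-i)\eta,\qquad H_L=\emptyset.$$
Their total probability is at most $L\bar p<1$. Let $O$ be the complement of their union. Put $E_0=\emptyset$ and
$$E_i=G_1\cup\dots\cup G_i\cup H_i\quad(1\le i\le L),\qquad E_i=E_L\quad(L<i<n).$$
For $i<n$ let
$$U_i=1+1_{E_i}-1_{E_{i-1}}\in\{0,1,2\}.$$
On $G_i$, consultation $i$ takes one extra unit. On $H_i$ it does too, but the next consultation recovers that unit. Let $U_n$ be independent of the rest, with $\Pr(U_n>x)=(\bar p-x/n)^+$ for $x\ge0$. Then $\mathbb EU_n=1$.

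*Step 2: a cheap schedule.* Take $s_L=2$, $s_n=0$, and all other slots equal to $1$. Slot $i<L$ contributes $\Pr(E_i)\le\bar p$ to the cost. Slots $L$ and $n$ contribute at most $1$ each, and the others contribute nothing. Hence
$$C^*\le2+L\bar p=2+O(n^{-1/4}).$$

*Step 3: delays that cannot be absorbed.* Let $s$ satisfy (7) with every $\pi_i=p$. For $i\le L$, the numbers
$$q_i=\Pr(U_i=2)=\gamma+(L-i)\eta$$
are decreasing. Let $k$ be the number of them that exceed $p$. For $i\le k$, condition (7) forces $s_i\ge2$. Thus $W_{k+1}=0$. We claim that
$$\mathbb EW_i\ge(L-k-1)\gamma\qquad(L<i\le n).\tag{8}$$

We may assume $k\le L-2$. Fix $i$ with $k+2\le i<n$, and let $F_i=E_i\setminus(G_1\cup\dots\cup G_k)$. With $i'=\min(i,L)$, the inequality $\gamma<\eta$ gives
$$\Pr(F_i)=(i'-k)\gamma+(L-i')\eta<q_{k+1}\le p .$$
Since $W_{k+1}=0$,
$$W_i+U_i=\max_{k+1\le j\le i}\Big(1_{E_i}-1_{E_{j-1}}+i-j+1-\sum_{l=j}^{i-1}s_l\Big).$$
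Outside $F_i$, every difference $1_{E_i}-1_{E_{j-1}}$ in this maximum is nonpositive. So outside $F_i$, the value of $W_i+U_i$ is at most its constant value on $O$. If $s_i$ exceeded that constant, we would have $\Pr(W_i+U_i\ge s_i)\le\Pr(F_i)<p$, contrary to (7).

Consequently, on $O$ the doctor is never idle in slots $k+2,\dots,n-1$. On $G_l$ with $l\ge k+2$, the first $n-1$ durations agree with those on $O$, except that $U_l$ is larger by one. The waits $W_{l+1},\dots,W_n$ are therefore larger by one as well. There are $L-k-1$ such events $G_l$, which proves (8).

*Step 4: the total cost.* Since $q_i<(L-i+1)\eta$, we have $L-k\ge\min(p,\bar p)/\eta-1$. So the right side of (8) is at least $\min(p,\bar p)-3\eta$, and
$$\sum_{i=L+1}^{n-1}\mathbb EW_i\ge n\min(p,\bar p)-O(n^{1/4}).$$
Also, $p\ge\Pr(U_n>s_n)$ gives $s_n\ge n(\bar p-p)^+$. Hence
$$\mathbb EW_n+\mathbb EJ_n\ge s_n-\mathbb EU_n\ge n(\bar p-p)^+-1 .$$
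Adding the two bounds gives $C(s)\ge\sqrt{2n}-O(n^{1/4})$, uniformly in $p$. Divide by the bound of Step 2 and apply Proposition 4. ∎

Propositions 7 to 9 give the main result.

**Theorem 3.** *For all $n$ and all $\kappa\ge1$,*
$$\tfrac12\sqrt{n/\kappa}-1\le R(n,\kappa)\le\sqrt{n/(2\kappa)}+3,$$
*and the lower bound holds for independent durations. For exactly equal chances and arbitrary dependence,*
$$R(n,1)=\sqrt{n/2}+O(n^{1/4}).$$

## 6 Special Classes of Durations

We stay with the open session and assume independent durations with densities. If $m_i$ is a median of $U_i$, then the independence of $W_i$ and $U_i$ gives
$$C^*\ge\sum_i\mathbb E|U_i-m_i|.\tag{9}$$
For $p\in(0,1)$, the *quantile schedule* $s^p$ takes each slot in turn as short as possible subject to $p_{i+1}\le p$. All its waiting probabilities equal $p$.

**Proposition 10.** *If a schedule $s'$ has $p'_2,\dots,p'_{k+1}\le p$, then $\sum_{l\le i}s_l^p\le\sum_{l\le i}s'_l$ for all $i\le k$.*

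**Proof.** Let $a_i=\sum_{l<i}s_l$. Patient $i$ finishes at time $\max_{j\le i}(a_j+U_j+\dots+U_i)$, which is nondecreasing in $a_1,\dots,a_i$. Under $s^p$, the time $a_{i+1}$ is the smallest $(1-p)$-quantile of this variable. The claim follows by induction. ∎

**Theorem 4.** *Over independent durations with log-concave densities, the worst ratio of the best 1-fair cost to $C^*$ is $\Theta(\log n)$.*

**Proof.** Let $n\ge3$.

*Upper bound.* Put $c_i=\mathbb E|U_i-m_i|$. By the lemma of Borell (1974), there is an absolute constant $K$ such that every log-concave variable $X$ satisfies $\Pr(|X|>Kt\,\mathbb E|X|)\le e^{-t}$ for $t\ge1$. With slots $m_i+2Kc_i\ln n$, the probability that anyone waits is therefore at most $1/n$.

Use $s^p$ with $p=1/n$, and compare it with an optimal $s^*$. Proposition 6(iii) gives $g_i\le2C^*$, so part (i) gives $\mathbb Ef\le3C^*$. By (1), (9) and Proposition 10,
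$$\mathbb EI=\sum_i(s_i^p-\mathbb EU_i)+\mathbb EW_{n+1}\le(2K\ln n+4)\,C^* .$$

*Lower bound.* Let $U_1$ and $U_n$ be independent exponentials with means $1/\ln n$ and $1$, and let the other durations be zero. The schedule $(1,0,\dots,0)$ costs at most $3$.

A weakly 1-fair schedule has common value $p=\Pr(U_1>s_1)>0$, and $\mathbb EW_2=p/\ln n$. Since $\Pr(W_2\ge x)<p$ for every $x>0$, condition (7) forces $s_2=\dots=s_{n-1}=0$. It also forces $s_n\ge\ln(1/p)$. Therefore
$$C(s)\ge\frac{(n-2)p}{\ln n}+\ln\frac1p-1\ge\ln\frac{n-2}{\ln n}.$$
Adding the noise of Proposition 4 produces log-concave densities. ∎

For identical patients, Proposition 3 shows that the optimal schedule can be very unfair. Nevertheless, some fair schedule is always within a constant factor of optimal, with no assumption on the tails beyond a finite mean.

**Theorem 5.** *If the durations are i.i.d. with a density and a finite mean, then for every $n$ some 1-fair schedule has $C(s)\le85\,C^*$.*

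The proof is in Appendix I.

## 7 Conclusion

An optimal fixed-session schedule equalizes, across positive slots, the expected number of consecutive patients delayed after the slot. It need not equalize the chance of a delay. Theorems 1 and 2 give the exact extent of the difference, and Theorems 3 to 5 give the cost of removing it in an open session.

Charging idle time at a fixed rate $w>0$ changes each cost ratio by a factor of at most $\max(w,1/w)$, so all the orders of growth are unaffected. We have determined the leading constant only for $\kappa=1$ with arbitrary dependence. For independent durations, and for $\kappa>1$, our bounds on the coefficient of $\sqrt{n/\kappa}$ are $1/2$ and $1/\sqrt2$. The constant $85$ has not been optimized.

## Appendix I. Proof of Theorem 5

Let $m$ be a median of the durations. Put $X_i=U_i-m$ and $c=C^*/n>0$, and let $X$ be a generic copy of $X_i$. By (9), $\mathbb E|X|\le c$. Define
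$$M_k=\max_{0\le j\le k}(X_1+\dots+X_j-3cj).$$

*Step 1: $\mathbb EM_n\le4c$.* Let $s^*$ be optimal and $r_i=s_i^*-m$. By (1), any $\ell$ consecutive $r_i$ sum to at most $\ell c+nc$. Put $k=\lceil n/2\rceil$. For $k\le i\le n$,
$$\mathbb EW_{i+1}^*\ge\mathbb E\max_{0\le j\le k}\sum_{l=1}^j(X_l-r_{i+1-l}).$$
The right side is a convex nonincreasing function of $(r_i,\dots,r_{i+1-k})$. Average over the $\ell=n-k+1>n/2$ values of $i$. Each argument averages to at most $3c$, and the left side averages to at most $2c$. Jensen's inequality gives $\mathbb EM_k\le2c$. Splitting the walk into two parts gives $\mathbb EM_n\le4c$.

*Step 2: single long consultations.* Let $x\ge0$ and $1\le k\le n$. We claim that
$$\Pr(M_k>x)\le\tfrac14\quad\Longrightarrow\quad\sum_{j=1}^k\Pr(X>x+7cj)\le2\Pr(M_k>x).\tag{10}$$
For $1\le j\le k$, the events
$$\{M_{j-1}\le x,\ \ X_1+\dots+X_{j-1}\ge-4cj,\ \ X_j>x+7cj\}$$
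are disjoint, and each implies $M_k>x$. By the hypothesis and Markov's inequality, the first two conditions hold together with probability at least $1/2$. They are independent of the third. This proves (10).

Now define
$$N=\min\big(n,\lfloor X^+/(28c)\rfloor\big),\qquad p=\mathbb EN\le1/28 .$$
By Step 1, (10) applies with $k=n$ for every $x\ge16c$. Integrating over these $x$ gives
$$8c\ge\sum_{j=1}^n\mathbb E(X-16c-7cj)^+\ge5c\,\mathbb EN^2,$$
because $X-16c-7cj\ge5cN$ whenever $1\le j\le N$. Thus $\mathbb EN^2\le8/5$.

If $p=0$, constant slots $m+28c$ make nobody wait and cost at most $29cn$, and we are done. Otherwise we use $s^p$. Write $b_i=\sum_{l\le i}(s_l^p-m)$. Since $p<1/2$, every slot of $s^p$ is at least $m$, so $b_i\ge0$.

*Step 3: $b_n\le56cn$.* Consider constant slots $m+56c$. When $N<n$ we have $X-56c<28c(N-1)$. So a patient can wait only if, for some $j\le n$, the values of $N$ for the preceding $j$ patients sum to at least $j$. This remains true if one of those values equals $n$.

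Sample means form a reverse martingale, so Doob's maximal inequality bounds the probability of this event by $\mathbb EN=p$. Proposition 10 gives the claim.

*Step 4: waiting under $s^p$.* Apply the slots $s^p_{i+1},\dots,s^p_{i+j}$ to an initially empty system. Removing the initial wait cannot increase later waits, so all waiting probabilities are at most $p$. Since the durations are i.i.d., Proposition 10 gives
$$b_{i+j}-b_i\ge b_j\qquad(i+j\le n).\tag{11}$$

Let $k\in\{0,\dots,n\}$ maximize $3ck-b_k$, and let $h$ be the maximum. Then $0\le h\le3ck$. We show that $ph\le10c$, which is clear if $k=0$.

If $k\ge1$, then $b_k-b_{k-j}\le3cj$ for all $j\le k$. Hence $\Pr(M_k>0)\le p_{k+1}=p$. Apply (10) with $x=0$. Since $X$ has no atoms, we obtain $\mathbb E\min(k,4N)\le2p$. Therefore
$$2p\le\mathbb E(4N-k)^+\le\frac{4\,\mathbb EN^2}{k}.$$
So $pk\le16/5$, and $ph\le10c$.

By (11), any $j$ consecutive slots have total length at least $jm+3cj-h$. It follows that $W_{i+1}$ is at most $h$ plus a copy of $M_i$. Since $W_{i+1}$ is positive only with probability $p$,
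$$\mathbb EW_{i+1}\le4c+ph\le14c .$$
Finally, (1) gives
$$\mathbb EI=b_n-n\,\mathbb EX+\mathbb EW_{n+1}\le57cn+14c.$$
Hence $C(s^p)\le85cn=85\,C^*$. ∎
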